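# Optimal Linear Codes for Machine Learning Data in Very Noisy Memories

Claude

*Autonomous unpublished manuscript*

***Abstract*—A linear predictor whose features are kept in an unreliable memory can be protected by repeating the influential bits more often than the others. We ask whether any linear code, of any length, can do better. We determine the best performance of linear codes exactly when the signal-to-noise ratio per bit is below an absolute constant. The optimal code repeats most bits non-uniformly and adds to the result, modulo two, a codeword that carries the remaining bits without occupying any further memory. Repetition alone is strictly suboptimal as soon as it stores some bit twice. As a consequence, we obtain the exact minimum bit error rate of binary linear codes on the Gaussian channel at low $E_b/N_0$.**

***Index Terms*—Linear Codes, Joint Source-Channel Coding, Unequal Error Protection, Machine Learning.**

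## I. Introduction

When stored data feeds a learning algorithm, a code should be judged by the harm that its errors do to the prediction. Mazooji, Sala, Van den Broeck, and Dolecek [1] formalized this for linear regression over a binary symmetric channel (BSC). They give each feature bit an *influence* and allocate a budget of stored bits so as to minimize the influence-weighted sum of the bit error probabilities. Their codes are non-uniform repetition codes, which they regard as a first step toward better ones.

We ask where that search ends within the class of linear codes, which contains repetition and most codes used in practice. Shannon's theory does not answer this question. If the memory is too noisy to hold all the data, the rate-distortion bound is approached by quantizing first, and quantization is not linear. Even for equal influences, this is the problem of linear joint source-channel coding considered by Massey [2].

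One might expect repetition to be optimal at high noise. It is not. The copies of a bit are dependent, so repetition leaves some capacity unused, and other bits can *ride* on that capacity at no cost in memory. Our main result, Theorem 3, says that at high noise this is the only improvement available: the least loss of all linear codes is the value of an explicit linear program with two constraints.

The result is simplest to state for the Gaussian channel. Put $s=2E_b/N_0$, let $Q$ be the Gaussian tail function, and let $J(s)$ be the mutual information of antipodal signaling at signal-to-noise ratio $s$. For $s$ below an absolute constant, the infimum of the bit error rate over binary linear codes of all rates and lengths is

$$(1-f)\,Q\Big(\sqrt{\tfrac{s}{1-f}}\Big),\qquad\text{where}\quad f\ln 2+(1-f)\,J\Big(\tfrac{s}{1-f}\Big)=\frac s2. \tag{1}$$

The construction works at every noise level. The matching converse requires the absolute constant, and the value given by our proof is tiny. We therefore do not establish optimality at the noise levels used in the experiments of [1].

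### A. Related work

Repetition tailored to classifiers is studied in [3], and codes that protect one function of the data against worst-case errors in [4]. Neither work optimizes bit error probabilities over all linear codes.

Ancheta [5] solved the linear problem for a noiseless channel and uniform bits, where it is optimal to store some bits and discard the rest. Roozbehani and Polyanskiy [6] proved limitations of linear codes on the erasure channel and constructed non-linear codes that overcome them. Analyses of fixed codes at low signal-to-noise ratio appear in [7], [8]. They do not control long codes at a fixed noise level, and long codes behave differently. To our knowledge, the exact optimum for linear codes was previously known only in cases settled by Shannon's bound or by counting dimensions.

The coding device that we use is the free-ride superposition of Cai, Zhao, and Ma [9], who applied it to LDPC codes. The capacity lost by repetition is examined in [10]. Our main contribution is the converse. It reveals a subspace to simplify the posterior, in the spirit of pinning arguments [11]. Its use of two looks at a channel, and of a variance inequality to force fast growth, is related to [12].

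Section II fixes the model. Section III contains the construction, the converse, and the exact optimum. Section IV treats the Gaussian channel and lists open problems, and Section V concludes.

## II. Preliminaries

A data point has $W$ bits, with influences $w_1,\dots,w_W\ge0$, not all zero. In [1], the $j$th magnitude bit of an $n_\ell$-bit feature with regression coefficient $a_\ell$ has influence $|a_\ell|2^{n_\ell-j}$. We encode $T$ data points together. They form a uniformly distributed word $x\in\mathbb F_2^k$, with $k=WT$, and each bit inherits the influence of its position. For $v\in\mathbb F_2^k$, write $\chi_v=(-1)^{v\cdot x}$. The unit vectors are $e_1,\dots,e_k$.

A *linear code* is any list of *columns* $g_1,\dots,g_n\in\mathbb F_2^k$. It meets the budget $N>0$ if $n\le NT$. The reader sees $Y_j=\pm\chi_{g_j}$, where the signs are flipped independently with probability $\epsilon\in(0,1/2)$. Put $\theta=1-2\epsilon$. Let $p_i$ be the least error probability for $x_i$ given $Y$, and define the *advantage*

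$$\gamma_i=1-2p_i=\mathbb E\big|\mathbb E[\chi_{e_i}\mid Y]\big|.$$

The *loss* is $\frac1T\sum_{i\le k}w_ip_i$, which is the objective $M_2$ of [1]. We write $\mathcal L_{\rm lin}(N)$ for its infimum over all $T$ and all linear codes meeting the budget.

Multiplying each output $j$ by $(-1)^{g_j\cdot x^\circ}$ translates the posterior of $x$ by $x^\circ$. We refer to this as *symmetry*. It shows that bitwise MAP decoding with fair tie-breaking has the same error probabilities for every data word, so the uniform prior is least favorable.

Information is measured in nats, and $h$ is the binary entropy function. The capacity is $C=\ln2-h(\epsilon)\le\theta^2$. For a bit stored $r\ge 0$ times, let $\epsilon_r$ be the error probability, $\alpha_r=1-2\epsilon_r$ the advantage, and $I_r$ the mutual information. The sequence $I_r$ is concave, its increments lie in $[0,C]$, and $I_r<rC$ for $r\ge2$. By [1, Lemma 2], $\alpha_{r+1}=\alpha_r$ for odd $r$. We also have

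$$\alpha_r\ge\tfrac14\theta\sqrt r\qquad\text{whenever } r\theta^2\le1. \tag{2}$$

Indeed, let $S$ be a sum of $r\ge2$ fair signs and let $\tanh\beta=\theta$. Then $\alpha_r=(1-\theta^2)^{r/2}\,\mathbb E|\sinh\beta S|\ge\frac12\theta\,\mathbb E|S|$, and $\mathbb E|S|\ge\sqrt{r/3}$. The cases $r\le1$ are immediate.

For an observation $O$, put $m(v\mid O)=\mathbb E\,(\mathbb E[\chi_v\mid O])^2$. For $v\neq0$ we have $m(v\mid O)\le2I(\chi_v;O)$. We use three further standard facts.

**F1** (strong data processing [13]). A symmetric binary-input channel $X\to O$ is a BSC whose bias $|u|$ is random, independent of $X$, and visible to the receiver. For every Markov chain $U-X-O$, we have $I(U;O)\le\mathbb E[u^2]\,I(U;X)$.

**F2** (Mrs. Gerber's lemma [14]). Let $(X,O)$ and $(X',O')$ be independent, with $X,X'$ binary and $H(X|O)=H(X'|O')=h(q)$. Then $H(X\oplus X'\mid O,O')\ge h(2q(1-q))$.

**F3** (Gaussian observations). Let $Z_j(t)=\sqrt t\,\chi_{g_j}+\xi_j$, with independent standard normal $\xi_j$. Each coordinate carries at most $t/2$ nats. The filtering equation [15] gives

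$$\frac{d}{dt}\,m(v\mid Z(t))=\sum_j\mathbb E\,\operatorname{Cov}\big(\chi_v,\chi_{g_j}\mid Z(t)\big)^2 .$$

## III. Linear Codes for Regression Data

### A. Riding on a repetition code

We add a symbol $\infty$ to the possible repetition numbers, standing for a bit that rides. Set $\epsilon_\infty=0$, $\alpha_\infty=1$, and $I_\infty=\ln2$. An *allocation* $\pi$ gives each position $i\le W$ a probability distribution $(\pi_{i,r})$ on $\{0,1,2,\dots\}\cup\{\infty\}$. Define

$$\mathcal L_{\rm ride}(N)=\min_\pi\ \sum_{i,r}w_i\,\pi_{i,r}\,\epsilon_r\qquad\text{subject to}\quad\sum_{i}\sum_{r<\infty}\pi_{i,r}\,r\le N,\quad\sum_{i}\sum_{r\le\infty}\pi_{i,r}\,I_r\le NC. \tag{3}$$

The first constraint counts memory cells, and the second counts information. The first also makes the feasible set compact, so the minimum is attained. Without the symbol $\infty$, the second constraint is redundant and (3) describes non-uniform repetition.

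**Theorem 1** *For all influences, budgets, and noise levels, $\mathcal L_{\rm lin}(N)\le\mathcal L_{\rm ride}(N)$.*

*Proof:* Take a feasible $\pi$. By moving arbitrarily little mass to $r=0$, we may assume that $\pi$ is rational and finitely supported, and that both constraints are strict. Take large $T$ for which all $T\pi_{i,r}$ are integers, and put $n=\lfloor NT\rfloor$. Give the number $r$ to $T\pi_{i,r}$ of the bits in position $i$.

Let $u\in\mathbb F_2^n$ consist of the repeated bits, padded with zeros, and let $z\in\mathbb F_2^\ell$ consist of the riding bits. Store $u\oplus zG$, where $G$ is a uniformly random $\ell\times n$ matrix.

The decoder first treats $u$ as noise. The sum of $u$ and the channel errors consists of independent blocks of finitely many types, and a block of $r$ copies has entropy $rh(\epsilon)+I_r$. With probability tending to one, this sum therefore lies in a fixed set $\mathcal S$ with

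$$\ln|\mathcal S|\le nh(\epsilon)+T\sum_i\sum_{r<\infty}\pi_{i,r}I_r+o(T).$$

The decoder seeks the unique $z'$ for which subtracting $z'G$ leaves a word of $\mathcal S$. Some wrong $z'$ passes this test with probability at most $2^{\ell-n}|\mathcal S|$. This tends to zero because the second constraint is strict.

The decoder then subtracts $zG$ and takes majority votes. Averaged over $G$, the loss is at most the objective of (3) plus $o(1)$, so some $G$ achieves this. ■

If a repetition allocation stores some bit of positive influence at least twice, the second constraint is slack, because $I_r<rC$. A positive fraction of those bits can then ride, and the loss strictly decreases.

**Example 1** *Let $W=1$, $w_1=1$, $N=3$, and $\epsilon=0.2$. Repetition has bit error rate $0.104$. Dividing the cells between repetition and a capacity-achieving code gives $0.046$. Letting about $36\%$ of the bits ride, and repeating the others three or five times, gives $0.041$. Shannon's bound for unrestricted codes is $0.024$.*

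### B. A converse for all linear codes

Give a memory cell the price $\lambda\ge0$ and a nat the price $\mu\ge0$. The best net value of a bit of influence $w$ in (3) is

$$\Phi(w)=\max\Big\{w-\mu\ln2,\ \sup_{r<\infty}\,\big(w\alpha_r-\lambda r-\mu I_r\big)\Big\}\ge0.$$

We show that no linear code is worth more when $\lambda$ is large compared with $\mu\theta^2$. The plan is to find, inside an arbitrary code, a subspace that plays the part of the riding bits. We then show that each departure from the code of Theorem 1 costs more than it gains.

Fix a code and assume $\theta\le1/2$. Put

$$A=800^2,\qquad t_0=2\theta^2,\qquad t_1=At_0,\qquad Z=Z(t_1).$$

Since $1-2Q(\sqrt2\,\theta)\ge\theta$ in this range, $Y_j$ is a degraded version of $Z_j(t_0)$. We may thus generate $Y_j$ from $Z_j$, using independent randomness for each $j$. Since $A\ge2$, the observation $Z$ even yields two independent looks $Y,Y^\circ$ through the BSC. For a subspace $V\subseteq\mathbb F_2^k$, let $X_V=(\chi_v)_{v\in V}$.

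**Lemma 1** *There is an absolute constant $\kappa\in(0,1)$ such that every code has a subspace $V$ with*

$$\kappa H(X_V\mid Y)\le I(X_V;Z\mid Y), \tag{4}$$

$$m(v\mid Z,X_V)\le1/7\qquad\text{for all }v\notin V. \tag{5}$$

*Proof:* Choose $q_0<1/2$ with $\ln2-h(q_0)\le1/28$. The ratio $h(2q(1-q))/h(q)$ is continuous and greater than one on $(0,q_0]$, and tends to two as $q\to0$. Choose $\kappa\in(0,1/28]$ so that the ratio exceeds $1+\kappa$ on this interval.

Let $V$ maximize $(1-\kappa)H(X_V|Y)-H(X_V|Z)$. Comparison with the zero subspace gives (4).

Fix $v\notin V$, and write $H(\chi_v|Y,X_V)=h(q)$ with $0<q\le1/2$. Comparison with the span of $V$ and $v$ gives

$$H(\chi_v\mid Z,X_V)\ge(1-\kappa)h(q).$$

For an upper bound, fix the value of $X_V$. By symmetry, the entropies below do not depend on this value. Let $x^\circ$ be an independent data word with the same value of $X_V$, and let $\tilde Y$ be its output. Once $x\oplus x^\circ$ is revealed, $\tilde Y$ becomes a second look at $x$. Revealing only $v\cdot(x\oplus x^\circ)$ is less informative, so

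$$H(\chi_v\mid Y,Y^\circ)\le H\big(v\cdot x\mid Y,\tilde Y,v\cdot(x\oplus x^\circ)\big)=2h(q)-H\big(v\cdot(x\oplus x^\circ)\mid Y,\tilde Y\big).$$

By F2 and data processing, $H(\chi_v|Z,X_V)\le2h(q)-h(2q(1-q))$.

The two bounds give $h(2q(1-q))\le(1+\kappa)h(q)$, which forces $q>q_0$. Hence $I(\chi_v;Z,X_V)\le\ln2-(1-\kappa)h(q_0)\le1/14$, and (5) follows. ■

Fix this $V$. Choose $R\subseteq\{1,\dots,k\}$ so that the vectors $e_i$, $i\in R$, form a basis modulo $V$. The complement $P$ has $\dim V$ elements, and $x_R$ is independent of $X_V$. Write

$$g_j=a_j+v_j,\qquad a_j\in\operatorname{span}\{e_i:i\in R\},\quad v_j\in V.$$

Given $X_V$, the signs $\chi_{v_j}$ can be removed from the outputs. This leaves the *reduced code*, which has data $x_R$ and columns $a_j$.

For $i\in R$, let $J_i=\{j:a_j=e_i\}$ and $r_i=|J_i|$. These columns act as copies of $x_i$. We call all other columns *stray*. They form a set $B$ of size $b=n-\sum_{i\in R}r_i$. The subscript $-i$ denotes the columns outside $J_i$.

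The next lemma says that information which must be assembled from several weak columns grows faster than linearly in the signal-to-noise ratio.

**Lemma 2** *Suppose a linear code has $m(v|Z(t_1))\le1/7$ for every $v\ne0$. If $e\ne0$ is not one of its columns, then $m(e|Z(t_0))\le A^{-3/2}\,m(e|Z(t_1))$.*

*Proof:* Fix $t\le t_1$. Write $m(t)=m(e|Z(t))$ and $c_j=\operatorname{Cov}(\chi_e,\chi_{g_j}|Z(t))$. Let $F(\xi)$ be the posterior mean of $\chi_e$ when $x=0$, as a function of the Gaussian noise.

Symmetry gives $\mathbb EF=\mathbb EF^2=m(t)$. Differentiating Bayes' formula gives $\partial_jF=\sqrt t\,c_j$. Thus $\mathbb E|\nabla F|^2=tm'(t)$ by F3 and symmetry.

A translation of the data by $x^\circ$ multiplies $c_j$ by $(-1)^{(e+g_j)\cdot x^\circ}$. Therefore, with $x$ uniform on the right-hand side,

$$\mathbb E\,\partial_jF=\sqrt t\ \mathbb E\big[c_j\,\chi_{e+g_j}\big]=\sqrt t\ \mathbb E\big[c_j\,\mathbb E[\chi_{e+g_j}\mid Z(t)]\big].$$

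Since $e+g_j\ne0$, the Cauchy–Schwarz inequality gives $(\mathbb E\,\partial_jF)^2\le t\,\mathbb Ec_j^2/7$. Hence $|\mathbb E\nabla F|^2\le tm'(t)/7$.

Let $\omega_d$ be the squared norm of the degree-$d$ Hermite component of $F$. Then $\operatorname{Var}F=\sum_{d\ge1}\omega_d$, $\mathbb E|\nabla F|^2=\sum_dd\,\omega_d$, and $|\mathbb E\nabla F|^2=\omega_1$. It follows that

$$\tfrac67m(t)\le m(t)(1-m(t))\le\tfrac12\big(\mathbb E|\nabla F|^2+|\mathbb E\nabla F|^2\big)\le\tfrac47\,tm'(t).$$

So $tm'\ge\frac32m$, and $t^{-3/2}m(t)$ is nondecreasing on $(0,t_1]$. ■

For $i\in R$, we measure what the other columns reveal about $x_i$ by

$$M_i=I(x_i;Z_{-i}\mid X_V),\qquad m_i=m(e_i\mid Y_{-i},X_V).$$

**Lemma 3** *We have $\sum_{i\in R}M_i\le\frac7{12}t_1b$ and $\sum_{i\in R}m_i\le\theta^2b/340$. Moreover, at most $b$ indices $i\in R$ have both $r_i=0$ and $m_i>0$.*

*Proof:* We work in the reduced code. Let $Z_*$ be the outputs of the non-stray columns. The bits $x_i$ are independent given $Z_*$, so

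$$\sum_iI(x_i;Z_B\mid Z_*)\le I(x_R;Z_B\mid Z_*)\le t_1b/2.$$

The $i$th term on the left equals $I(x_i;Z_{-i}|Z_{J_i})=M_i-I(Z_{-i};Z_{J_i})$. Apply F1 to the chain $Z_{-i}-x_i-Z_{J_i}$. By (5), the last mutual information is at most $M_i/7$. This proves the first claim.

Next apply Lemma 2 to the reduced code with the columns $J_i$ deleted, taking $e=e_i$. Since $Y$ is degraded from $Z(t_0)$, we get $m_i\le2A^{-3/2}M_i$. Summing gives $\sum_i m_i\le\frac73A^{-1/2}\theta^2b\le\theta^2b/340$.

Finally, $m_i>0$ requires $e_i$ to lie in the span of the reduced columns. Modulo the span of $\{e_\ell:r_\ell>0\}$, the vectors $e_i$ with $r_i=0$ and $m_i>0$ are independent and lie in the span of the $b$ stray columns. ■

The actual decoder does not know $X_V$. To measure the effect of this, fix $i\in R$ and draw $X_V'=(\chi'_v)_{v\in V}$ from the posterior of $X_V$ given $Y_{-i}$, independently of everything else. Put

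$$d_i=\#\{j\in J_i:\chi_{v_j}\ne\chi'_{v_j}\},\qquad\Delta=\sum_{i\in R}\mathbb E\,d_i.$$

**Lemma 4** *We have $H(X_V\mid Y)\le4A\theta^2(b+\Delta)/\kappa$.*

*Proof:* Expand $I(X_V;Z|Y)$ by the chain rule, revealing first $Z_B$ and then the blocks $Z_{J_i}$ in order. The first term is at most $t_1b/2$.

For block $J_i$, let $O$ consist of $Y_{-i}$ and the earlier blocks of $Z$. Since $Y_{J_i}$ is generated from $Z_{J_i}$, the corresponding term satisfies

$$I(X_V;Z_{J_i}\mid O,Y_{J_i})\le I(X_V;Z_{J_i}\mid O).$$

Let $\nu$ be the law that $Z_{J_i}$ would have if $x_i$ were uniform and $X_V$ equalled $X_V'$. The variational bound on mutual information shows that the right-hand side is at most $\mathbb E\,D(P_{Z_{J_i}|O,X_V}\|\nu)$.

Adjoining $x_i$ to both laws can only increase this divergence. The chain rule then bounds it by

$$I(x_i;O,X_V)+2t_1\mathbb E\,d_i\le M_i+2t_1\mathbb E\,d_i,$$

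because each wrong sign contributes a Gaussian divergence of $2t_1$.

By Lemma 3, $I(X_V;Z|Y)\le2t_1(b+\Delta)$. Now use (4). ■

Let $\tau_r$ be the posterior mean of a uniform sign observed $r$ times through the BSC. For $U\in[0,1]$, define

$$G(r,U)=\mathbb E\max\{|\tau_r|,U\}.$$

This is the advantage obtained from $r$ copies together with one independent look of bias $U$. The next lemma shows that a copy on which $X_V$ and $X_V'$ disagree may be counted as erased.

**Lemma 5** *For each $i\in R$ there is a random variable $U_i\in[0,1]$ with $\mathbb EU_i^2\le2m_i$ and $\gamma_i\le\mathbb E\,G(r_i-d_i,U_i)$.*

*Proof:* Condition on $Y_{-i}$. Let $u$ and $u'$ be the posterior means of $\chi_{e_i}$ given the two values $X_V$ and $X_V'$. Put $U_i=\max\{|u|,|u'|\}$. Then $\mathbb EU_i^2\le2m_i$.

Let $\psi(y)=\mathbb E[\chi_{e_i}\mathbf 1\{Y_{J_i}=y\}\mid Y_{-i},X_V]$, and let $\psi'$ be the same function evaluated at $X_V'$. The signed measure that determines the actual advantage is the conditional mean of $\psi$, and also that of $\psi'$. By convexity,

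$$\gamma_i\le\mathbb E\sum_y\big|\tfrac12(\psi(y)+\psi'(y))\big|.$$

Remove from $y$ the signs prescribed by $X_V$. Split $y$ into the $r_i-d_i$ coordinates where the two values agree and the $d_i$ coordinates where they disagree. Let $\tau$ and $\sigma$ be the posterior means of a uniform sign computed from these two parts. Let $\Pi$ be the product of the two corresponding output distributions. Bayes' formula gives

$$\psi=\Pi\cdot\big(\tau+\sigma+u(1+\tau\sigma)\big),\qquad\psi'=\Pi\cdot\big(\tau-\sigma+u'(1-\tau\sigma)\big).$$

Put $\bar u=(u+u')/2$ and $\delta=(u-u')/2$, so that $|\bar u|+|\delta|=U_i$. Under $\Pi$, the variables $\tau$ and $\sigma$ are independent and symmetric. Hence the sum over $y$ equals

$$\mathbb E_\Pi\big|\tau(1+\delta\sigma)+\bar u\big|=\mathbb E_\Pi\max\big\{|\tau|(1+\delta\sigma),\,|\bar u|\big\}.$$

Since $|\bar u|-|\tau|(1+\delta\sigma)\le U_i-|\tau|$, this is at most

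$$\mathbb E_\Pi\big[|\tau|(1+\delta\sigma)+(U_i-|\tau|)^+\big]=G(r_i-d_i,U_i).\qquad ■$$

**Lemma 6** *Suppose $\lambda\ge18\mu\theta^2$, and put $\lambda^*=\lambda+\mu C$. For all $w\ge0$, integers $r\ge0$, and $U\in[0,1]$,*

$$wG(r,U)-\lambda r-\mu I_r\le\Phi(w)+\lambda^*\Big(\tfrac12\mathbf 1\{r=0,\ U>0\}+\frac{17U^2}{\theta^2}\Big).$$

*Proof:* First let $U\le\theta$, and put $p=U/\theta$. A look of bias $U$ can be simulated from an extra copy that is available with probability $p$. So $G(r,U)\le(1-p)\alpha_r+p\alpha_{r+1}$. There are three cases.

- If $r$ is odd, this bound equals $\alpha_r$, and the claim follows.
- If $r\ge2$ is even, the bound equals $(1-p)\alpha_{r-1}+p\alpha_{r+1}$. By concavity there is $\zeta\in[0,C]$ with $I_{r\pm1}\le I_r\pm\zeta$. The left side of the claim is then at most $\Phi(w)+(\lambda+\mu\zeta)(2p-1)\le\Phi(w)+\lambda^*p^2$.
- If $r=0$, the left side is $pw\alpha_1\le\Phi(w)+\lambda^*p$. For $p>0$, use $p\le(1+p^2)/2$.

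Next let $\theta<U\le1/5$, and put $\ell=\lceil16U^2/\theta^2\rceil\le17U^2/\theta^2$. By (2), $\alpha_\ell\ge U$, so $G(r,U)\le\alpha_{r+\ell}$. Since $I_{r+\ell}\le I_r+\ell C$, the left side is at most $\Phi(w)+\lambda^*\ell$.

Finally, if $U>1/5$, then

$$wG(r,U)\le w\le\Phi(w)+\mu\ln2\le\Phi(w)+18\mu U^2\le\Phi(w)+\lambda U^2/\theta^2.\qquad ■$$

**Theorem 2** *Let $\Lambda=20A/\kappa$. Suppose $\theta\le1/2$ and $\lambda\ge\Lambda\mu\theta^2$. Then every linear code with $k$ data bits and $n$ columns satisfies, for all nonnegative influences,*

$$\sum_{i=1}^kw_i\gamma_i\le\sum_{i=1}^k\Phi(w_i)+(\lambda+\mu C)\,n-\frac\lambda{10}(b+\Delta).$$

*Proof:* For $i\in R$, combine Lemmas 5 and 6 with $I_{r_i-d_i}\le I_{r_i}$. This gives

$$w_i\gamma_i\le\Phi(w_i)+\lambda r_i+\mu I_{r_i}-\lambda\,\mathbb Ed_i+\lambda^*\Big(\tfrac12\Pr\{d_i=r_i,\ U_i>0\}+\frac{34m_i}{\theta^2}\Big).$$

If $r_i\ge1$, the probability here is at most $\mathbb Ed_i$. If $r_i=0$, it vanishes unless $m_i>0$. By Lemma 3, the terms in parentheses therefore sum to at most $\frac12(b+\Delta)+\frac b{10}\le\frac35(b+\Delta)$.

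For $i\in P$, we use $w_i\gamma_i\le w_i\le\Phi(w_i)+\mu\ln2$.

We have $\sum_{i\in R}r_i=n-b$. We also have

$$nC\ge I(x;Y)=I(X_V;Y)+I(x_R;Y\mid X_V)\ge|P|\ln2-H(X_V\mid Y)+\sum_{i\in R}I_{r_i}.$$

Summing over all bits and applying Lemma 4 yields

$$\sum_iw_i\gamma_i\le\sum_i\Phi(w_i)+(\lambda+\mu C)n-(b+\Delta)\Big(\lambda-\tfrac35\lambda^*-\frac{4A\mu\theta^2}\kappa\Big).$$

Since $\mu C\le\mu\theta^2\le\lambda/\Lambda$, the last factor is at least $\lambda/10$. ■

### C. The optimal allocation

It remains to show that the optimal prices for (3) fall in the range of Theorem 2. Let $W^*\ge1$ be the number of positions whose influence is at least half of the largest influence.

**Theorem 3** *There is an absolute constant $c>0$ such that, for all influences,*

$$\theta^2\max\{1,\,N/W^*\}\le c\quad\Longrightarrow\quad\mathcal L_{\rm lin}(N)=\mathcal L_{\rm ride}(N).$$

*In this range, no linear code of any finite length has loss below $\mathcal L_{\rm ride}(N)$.*

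*Proof:* Scale the influences so that the largest is one. Put $s_0=(64\Lambda)^{-2}$ and $c=s_0/1024$.

Let $\Gamma=\sum_{i\le W}w_i-2\mathcal L_{\rm ride}(N)$ be the optimal weighted advantage in (3). This optimum is a concave, nondecreasing function of the two right-hand sides in (3). A supergradient at $(N,NC)$ gives prices $\lambda,\mu\ge0$ with

$$\Gamma=(\lambda+\mu C)N+\sum_{i\le W}\Phi(w_i). \tag{6}$$

By complementary slackness, an optimal allocation uses only options that attain $\Phi(w_i)$.

We may assume $\mu\le1/\ln2$. Otherwise, lower $\mu$ to $1/\ln2$ and raise $\lambda$ so as to keep $\lambda+\mu C$ fixed. No finite option gains value, because $I_r\le rC$, and riding still has value at most zero. The right side of (6) does not increase, so by weak duality the new prices are also optimal.

We claim that $\lambda\ge\frac32\Lambda\theta^2$. Suppose not. Then $\lambda+\mu C\le2\Lambda\theta^2$. Take $r=\lceil s_0/\theta^2\rceil$, so that $s_0\le r\theta^2\le2s_0$. By (2), every $w\ge1/2$ has

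$$\Phi(w)\ge\frac{\sqrt{s_0}}8-4\Lambda s_0=\frac{\sqrt{s_0}}{16}.$$

Every option used at one of the $W^*$ heavy positions therefore has advantage at least $\sqrt{s_0}/16$, and hence information at least $s_0/512$. The second constraint of (3) now gives

$$W^*s_0/512\le NC\le N\theta^2\le cW^*,$$

a contradiction.

Thus $\lambda\ge\Lambda\mu\theta^2$ and $\lambda>0$. Apply Theorem 2 to any code for $T$ data points with $n\le NT$. By (6), its weighted advantage is at most $T\Gamma$, so its loss is at least $\mathcal L_{\rm ride}(N)$. Theorem 1 gives the reverse inequality. ■

The proof also describes the optimal codes. If a sequence of codes approaches the optimum, Theorem 2 forces $b+\Delta=o(T)$, and Lemma 4 then gives $H(X_V|Y)=o(T)$. Apart from $o(T)$ columns, such a code is a repetition code added to a code for $X_V$, and $X_V$ is determined by the output up to $o(T)$ nats.

For equal influences, the program can be solved explicitly. Let $\hat\epsilon$ and $\hat I$ be the piecewise linear interpolations of $\epsilon_r$ and $I_r$ at the nodes $r=0,1,3,5,\dots$.

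**Corollary 1** *Suppose $\theta^2\max\{1,N\}\le c$. Among linear codes with at most $N$ stored bits per data bit, the infimum of the bit error rate is*

$$(1-f)\,\hat\epsilon\Big(\frac N{1-f}\Big),$$

*where $f\in[0,1)$ is the unique solution of*

$$f\ln2+(1-f)\,\hat I\Big(\frac N{1-f}\Big)=NC.$$

*Proof:* Take $W=1$ and $w_1=1$, with the prices from Theorem 3. Put $\ell(r)=\alpha_r-\lambda r-\mu I_r$. An even $r\ge2$ is strictly worse than $r-1$. We show that the maximizers of $\ell$ lie among two consecutive nodes.

For odd $r$, a direct count gives

$$D_r:=\alpha_{r+2}-\alpha_r=2\theta\binom r{(r+1)/2}\Big(\frac{1-\theta^2}4\Big)^{(r+1)/2},$$

so $D_r\ge(1+\theta^2)D_{r+2}$. The quantity $2I_{r+2}-I_r-I_{r+4}$ is the mutual information between two fresh pairs of copies, given $r$ earlier copies. By F1, it is at most $2\theta^2\cdot2C\le4\theta^4$.

Suppose $\ell(r+4)\ge\ell(r+2)$. Then $D_{r+2}\ge2\lambda$, and therefore

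$$\ell(r+2)-\ell(r)\ge2\lambda\theta^2-4\mu\theta^4>0.$$

Similarly, $\ell(3)\ge\ell(1)$ implies $\theta\ge4\lambda$, and hence $\ell(1)>\ell(0)$. Along the nodes, $\ell$ thus increases strictly, ties at most once, and then decreases strictly.

An optimal allocation therefore lets some fraction $f'$ ride and puts the rest on two consecutive nodes. We have $f'<1$ because $NC<\ln 2$. Since $\lambda>0$, the first constraint is tight, so the mean repetition number is $N/(1-f')$.

The information used, $f'\ln2+(1-f')\hat I(N/(1-f'))$, increases strictly in $f'$. It is at most $NC$ at $f'=0$ and tends to $\ln2$ as $f'\to1$. The loss decreases in $f'$. The optimum is thus at $f'=f$. ■

For $N\le1$ we get $f=0$, and it is optimal to store bits uncoded. For fixed odd $N\ge3$ and $\theta\to0$, the riding fraction is $f=N(N-1)\theta^4/(4\ln2)+O(\theta^6)$.

## IV. Other applications and future work

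Consider now the Gaussian channel. Column $j$ is observed as $\sqrt{t_j}\,\chi_{g_j}+\xi_j$, and the energies are arbitrary subject to $\sum_jt_j\le sk$.

**Corollary 2** *For $0<s\le c$, the infimum of the bit error rate over all binary linear codes and all such energy allocations is given by (1).*

*Proof:* For the lower bound, fix a code. Replace column $j$ by $\lfloor t_j/\theta^2\rfloor$ copies observed through the BSC, and let $\theta\to0$. The new code has at most $N=s/\theta^2$ stored bits per data bit, so Corollary 1 applies to it.

By the central limit theorem, the log-likelihood ratios of the columns converge in law to those of the Gaussian channel. Posterior means are bounded continuous functions of these ratios, so the bit error rates converge. Likewise,

$$\hat\epsilon(y/\theta^2)\to Q(\sqrt y),\qquad\hat I(y/\theta^2)\to J(y),\qquad NC\to s/2,$$

the first two locally uniformly in $y$. The equation for $f$ in (1) has a strictly increasing left side, so the roots converge as well. The bound of Corollary 1 therefore tends to (1).

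For the upper bound, take $f'<f$ and put $y=s/(1-f')$. Let a fraction $f'$ of the bits ride, and repeat each other bit $r$ times with energy $y/r$ per copy. The riding word sees a symmetric channel on blocks of $r$ symbols. Its mutual information under uniform input is $rJ(y/r)-J(y)$ per block, and random linear codes achieve this rate [16, Sec. 6.2].

As $r\to\infty$, we have $rJ(y/r)\to y/2$. Since $f'\ln2<s/2-(1-f')J(y)$, the riding bits can be decoded for large $r$. The other bits then have error probability $Q(\sqrt y)+o(1)$. Let $f'\uparrow f$. ■

As $s\to0$, formula (1) gives $f\sim s^2/(4\ln2)$ and an advantage asymptotic to $\sqrt{2s/\pi}$. Unrestricted codes attain Shannon's bound, whose advantage is asymptotic to $\sqrt s$. In this limit, linearity costs exactly a factor $\pi/2$ in energy, or $1.96$ dB.

The results also cover the squared prediction error of a linear model evaluated on the bitwise MAP estimate. By symmetry, the error pattern is independent of the data, so the cross terms vanish. The mean squared error is then the loss with influences $w_i^2$.

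Three problems remain open.

- Find the true range of Theorem 3. Our constant is below $10^{-20}$, and we have not tried to optimize it.
- Treat decoders that pass soft information to the predictor. Lemma 6 is specific to hard decisions.
- Treat biased or dependent features with a known prior.

## V. Conclusion

We determined the least influence-weighted bit error that linear codes can achieve in a sufficiently noisy memory, with no restriction on length. Non-uniform repetition, as proposed in [1], is one of the two ingredients of the optimal code. The other is a codeword that rides on the capacity which repetition leaves unused. In this regime, any further improvement requires a non-linear encoder.

## References

[1] K. Mazooji, F. Sala, G. Van den Broeck, and L. Dolecek, "Robust channel coding strategies for machine learning data," 2016.

[2] J. L. Massey, "Joint source and channel coding," in *Communication Systems and Random Process Theory*, J. K. Skwirzynski, Ed., 1978.

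[3] F. Sala, S. Kabir, G. Van den Broeck, and L. Dolecek, "Don't fear the bit flips: Optimized coding strategies for binary classification," arXiv:1703.02641, 2017.

[4] A. Lenz, R. Bitar, A. Wachter-Zeh, and E. Yaakobi, "Function-correcting codes," arXiv:2102.03094, 2021.

[5] T. C. Ancheta, "Bounds and techniques for linear source coding," Ph.D. dissertation, University of Notre Dame, 1977.

[6] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263, 2019.

[7] E. C. Posner, "Properties of error-correcting codes at low signal-to-noise ratios," *SIAM J. Appl. Math.*, vol. 15, 1967.

[8] C.-C. Chao, R. J. McEliece, L. Swanson, and E. R. Rodemich, "Performance of binary block codes at low signal-to-noise ratios," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[9] S. Cai, S. Zhao, and X. Ma, "Free ride on LDPC coded transmission," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

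[10] M. Fereydounian, H. Hassani, M. V. Jamali, and H. Mahdavifar, "Channel coding at low capacity," arXiv:1811.04322, 2018.

[11] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, vol. 19, 2008.

[12] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[13] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[14] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[15] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001, ch. 8.

[16] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
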